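# A Short Proof of Exponential Stability for Delay-Compensated Control of Linearized ARZ Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract—** Qi, Mo and Krstic designed an explicit three-branch compensator for a linearized Aw-Rascle-Zhang (ARZ) traffic model with a delayed in-domain input. This note gives a short proof of their $L_2$ exponential stability theorem. Their assumption is kept: the delay times the sum of the two characteristic speeds is less than the road length. Three misprints in the outlet branch of the compensator are corrected. We write the branches as one formula and show, by four one-line differentiations, that it predicts the delay-free feedback exactly. Every closed-loop solution then reduces to a single decaying mode after a fixed time, so one Gronwall estimate completes the proof. The argument also gives the optimal decay rate.

**Index Terms—** Delayed distributed input, predictor-feedback, traffic flow, first-order hyperbolic PDE, method of characteristics.

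## I. Introduction

Stop-and-go waves in congested traffic can be damped by adjusting the time gap of vehicles with adaptive cruise control (ACC). Bekiaris-Liberis and Delis [1] modeled such traffic by an ARZ system and found a feedback that turns its linearization into a stable cascade. Qi, Mo and Krstic [2] treated the case in which the time-gap command reaches the vehicles with a delay.

The main result of [2] is exponential stability under an explicit compensator obtained by backstepping. Its proof differentiates a three-branch transformation in two variables on each branch. It then tunes a Lyapunov functional with six parameters and returns to the original variables through an explicit inverse, whose verification is omitted. Recent work on related systems also proceeds through kernel equations and inverse transformations [3].

A classical alternative is to regard a compensator as a prediction of the delay-free feedback [4], [5] and to estimate the solutions directly; see, e.g., [6]. Feng [7] gives a Lyapunov-free predictor theorem for regular linear systems. To apply it here, one would still have to verify its hypotheses for a feedback containing a boundary trace, prove delay-free stability, and identify the abstract predictor with the formula of [2].

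This note follows the predictor viewpoint. The compensator is due to [2], and the delay-free feedback and its cascade structure are due to [1]. The simplification comes from two observations.

1. The three branches are one expression, supported between two broken characteristics. Conservation of vehicles accounts for the reflection at the inlet, and the prediction property takes a few lines.
2. After a fixed time, every closed-loop solution is exactly $e^{-kt}$ times a stationary profile, where $k$ is the control gain. A crude bound on a finite time interval therefore suffices.

No kernel equation, inverse transformation or decreasing Lyapunov functional is needed, and no result of [1]–[7] is used.

Section II recalls the model. Section III states the compensator, lists the corrections and proves the prediction property. Section IV proves stability, and Section V concludes. The appendices are not needed for the stability estimate. Appendix A proves existence of solutions, and Appendix B shows that the theorem fails if the misprinted kernel is kept.

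**Notation:** $\|\cdot\|$ is the $L_2$ norm in all variables other than $t$. An input has a separately specified value at the outlet $x=L$, so it belongs to $\mathcal U=L_2(0,L)\times\mathbb R$, with
$$\|h\|_*^2=\|h\|^2+|h(L)|^2 .$$
Equalities between inputs hold in $\mathcal U$ for almost every $t$. The letter $C$ denotes positive constants depending only on the parameters of the plant and the controller. Equation numbers of [2] refer to its arXiv version.

## II. Model Description

### A. Linearized ARZ model with input delay

For $x\in[0,L]$, $s\in[0,D]$ and $t\ge0$, the plant [2, (24)–(30)] is
$$
\begin{aligned}
z_t&=-c_1z_x-c_3e^{c_2x}\psi(x,0,t),\\
v_t&=c_4v_x-c_5e^{-c_2x}z-c_6\psi(x,0,t),\\
z(0,t)&=-c_7v(0,t),\\
v_t(L,t)&=-c_5e^{-c_2L}z(L,t)-c_6\psi(L,0,t),\\
\psi_t&=\psi_s,\qquad \psi(x,D,t)=u(x,t),
\end{aligned}\tag{1}
$$
with initial data $z_0,v_0,\vartheta_0$. Here $v$ is the speed error, $z$ combines the density and speed errors, $u$ is the time-gap input, and $D>0$ is the delay. Setting $u(x,s-D)=\vartheta_0(x,s)$, we have $\psi(x,s,t)=u(x,t+s-D)$.

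The coefficients $c_i$ are positive and satisfy the two relations noted in [2]. We write
$$a:=c_1c_2=\frac{c_3c_5}{c_6},\qquad b:=c_2c_4=c_5c_7,\qquad c:=c_1+c_4. \tag{2}$$
In particular, $ac_4=bc_1$.

**Assumption 1** (as in [2]). $cD<L$.

A *solution* has $z,v\in C([0,\infty);H_1(0,L))$ and $u\in L_{2,\rm loc}([-D,\infty);\mathcal U)$, with the derivatives in (1) taken in the weak sense.

### B. Rescaling of the model

Let
$$w=\frac{c_5}{c_6}e^{-c_2x}z,\qquad q=\frac{v}{c_6},\qquad f(x,t)=u(x,t-D),\qquad g=w+f. \tag{3}$$
By (2), the plant becomes
$$w_t+c_1w_x=-ag,\qquad w(0,t)=-bq(0,t), \tag{4}$$
$$q_t-c_4q_x=-g,\qquad q_t(L,t)=-g(L,t). \tag{5}$$
Eliminating $g$ gives conservation of vehicles,
$$(w-aq)_t+c_1(w+bq)_x=0, \tag{6}$$
whose flux vanishes at $x=0$.

## III. Predictor-Feedback Control

### A. Delay-compensated control

Fix a gain $k>0$ and a position $x\in[0,L]$. The dependence on $x$ is suppressed below. Traced backward in time from $x$, the two characteristics reach the inlet and the outlet after times $\tau_0=x/c_1$ and $\tau_1=(L-x)/c_4$. Reflect the first and let the second stay at the outlet:
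$$\ell(\tau)=\max\{x-c_1\tau,\ c_4(\tau-\tau_0)\},\qquad r(\tau)=\min\{x+c_4\tau,\ L\}. \tag{7}$$
By Assumption 1, at most one of $\tau_0,\tau_1$ lies in $[0,D]$. Define the weight
$$
G(y,\tau)=\begin{cases}
c^{-1}e^{-\frac ac(x-y+c_4\tau)}, & y+c_1\tau\le L+c_1\tau_1,\\[2pt]
c_1^{-1}e^{-c_2(L-y)}, & y+c_1\tau> L+c_1\tau_1 .
\end{cases}\tag{8}
$$
For $0\le\tau\le D$, define functionals of the state and of the input by
$$
\begin{aligned}
S_\tau[w,q]&=kq(r)-k\int_\ell^rGw\,dy+B_\tau,\\
I_\tau[f]&=kf(r)-ka\int_\ell^rGf\,dy+m_\tau f(\ell),
\end{aligned}\tag{9}
$$
where
$$
\begin{aligned}
B_\tau&=-e^{-a\tau}w(\ell), & m_\tau&=-ae^{-a\tau}, &&\text{if }\tau<\tau_0,\\
B_\tau&=e^{-c_2x}\Big(bq(\ell)-\frac{k+b}{c}\int_0^\ell(w-aq)\,dy\Big), & m_\tau&=be^{-c_2x}, &&\text{if }\tau\ge\tau_0 .
\end{aligned}
$$
The control law is
$$u(x,t)=S_D[w(\cdot,t),q(\cdot,t)]-\int_0^DI_\tau[u(\cdot,t-\tau)]\,d\tau,\qquad t>0. \tag{10}$$

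**Remark 1.** Formula (10) is the compensator of [2], which is defined there by imposing $\beta(x,D,t)=0$ in the transformation [2, (64)]. Its three branches are the cases $\tau_0\le D$, the middle interval, and $\tau_1<D$. In the notation of [2], substituting (3) gives $\mathfrak g=kaG$ and $\mathfrak kz=kGw$ on the first piece of (8). Term by term,
$$S_D=-Z_i-Y_i,\qquad u(x,t)+\int_0^DI_\tau\,d\tau=T_i,\qquad i=1,2,3,$$
with $Y_3:=-\frac{k}{c_6}v(L,t)$.

The outlet branch has three misprints in [2], apart from stray symbols. When (64) is copied into (75c), the integral of $u(L,\cdot)$ is dropped and the sign of $v(L,t)$ is reversed. We follow (64) on both points. Also, the last kernel in [2, (67), (78)] reads $kc_2e^{-c_2L}$. It should be $kc_2e^{-c_2(L-y)}$, which is the corresponding kernel of $Z_3$ times the input coefficient $c_3e^{c_2y}$. Appendix B shows that the printed kernel cannot be kept.

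### B. The prediction property

**Lemma 1.** *Let Assumption 1 hold. For any solution of (1), with any input, the right-hand side of (10) equals*
$$kq(x,t+D)-w(x,t+D) \tag{11}$$
*for every $x\in[0,L]$ and almost every $t>0$.*

*Proof.* Evaluate $w,q,f,g$ at time $t+D-\tau$. We show that $dS_\tau/d\tau=I_\tau$. The functions $w,q$ are continuous and locally $H_1$ in space and time. They are therefore absolutely continuous along almost every characteristic, which justifies the following four differentiations for almost every $t$. Let $\chi$ be the indicator of $\tau>\tau_0$.

First, (5) gives
$$\frac{d}{d\tau}q(r)=g(r),\qquad\text{and}\qquad \frac{d}{d\tau}q(\ell)=g(\ell)\ \text{ if }\tau>\tau_0 . \tag{12}$$
When $r=L$, the first identity is the outlet condition.

Second, (4) gives, for fixed $\xi$,
$$\frac{d}{d\tau}\big[e^{-a\tau}w(\xi-c_1\tau)\big]=ae^{-a\tau}f(\xi-c_1\tau). \tag{13}$$

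Third, (8) shows that $e^{a\tau}G$ depends only on $\xi=y+c_1\tau$. Take $\xi$ as the integration variable, so that the jump of $G$ is never differentiated. Leibniz's rule and (13) yield
$$
\begin{aligned}
\frac{d}{d\tau}\int_\ell^rGw\,dy
&=a\int_\ell^rGf\,dy+(c_1+r')(Gw)(r)-(c_1+\ell')(Gw)(\ell)\\
&=a\int_\ell^rGf\,dy+w(r)-\chi e^{-c_2x}w(\ell).
\end{aligned}\tag{14}
$$
Indeed, the pair $(c_1+r',G(r,\tau))$ equals $(c,1/c)$ before $\tau_1$ and $(c_1,1/c_1)$ after it. The factor $c_1+\ell'$ vanishes before $\tau_0$. After $\tau_0$ it equals $c$, and $G(\ell,\tau)=e^{-c_2x}/c$ because $\tau<\tau_1$.

Fourth, for $\tau>\tau_0$, the conservation law (6) gives
$$\frac{d}{d\tau}\int_0^\ell(w-aq)\,dy=c_4(w-aq)(\ell)+c_1(w+bq)(\ell)=c\,w(\ell). \tag{15}$$

Using (13) before $\tau_0$, and (12) and (15) after it, we get
$$\frac{dB_\tau}{d\tau}=m_\tau f(\ell)-k\chi e^{-c_2x}w(\ell).$$
Add $k$ times the first identity in (12) and subtract $k$ times (14). All terms in $w$ cancel, leaving $dS_\tau/d\tau=I_\tau$.

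Since $w(0)=-bq(0)$ and $a\tau_0=c_2x$, the function $S_\tau$ is continuous at $\tau_0$, and $S_0$ equals (11). Integrating over $[0,D]$ and using $f(\cdot,t+D-\tau)=u(\cdot,t-\tau)$ proves the lemma. ∎

Thus a solution of (1) satisfies the control law (10) if and only if
$$f=kq-w,\quad\text{that is,}\quad g=kq,\qquad\text{for }t>D. \tag{16}$$

## IV. Stability Analysis

The state is measured, as in [2], by
$$V(t)=\|z\|^2+\|v\|^2+|v(L,t)|^2+\|\psi\|^2+\|\psi(L,\cdot,t)\|^2 .$$

**Theorem 1.** *Let Assumption 1 hold and let $k>0$. There is a constant $M$, depending only on $c_1,\dots,c_7,L,D,k$, such that every solution of the plant (1), (2) under the control law (10) satisfies*
$$V(t)\le Me^{-2kt}V(0),\qquad t\ge0. \tag{17}$$
*The exponent $2k$ cannot be increased. A unique solution exists whenever $z_0,v_0\in H_1(0,L)$, $z_0(0)=-c_7v_0(0)$, $\vartheta_0\in H_1(0,D;L_2(0,L))$ and $V(0)<\infty$.*

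This contains [2, Theorem 1], read as in Remark 1, which asserts (17) with an unspecified positive exponent. We first bound $V$ on finite intervals and then compute the solution for large times.

### A. The bound on finite intervals

**Lemma 2.** *For each $T>0$ there is a constant $C_T$ such that every solution of (4), (5), (16) satisfies $V(t)\le C_TV(0)$ on $[0,T]$.*

*Proof.* Let $E=\|w\|^2+ab\|q\|_*^2$. By (3), $V(t)$ is bounded above and below by constant multiples of
$$E(t)+\int_t^{t+D}\|f\|_*^2\,d\theta. \tag{18}$$
Differentiate $E$ along (4), (5). The inlet terms cancel because $c_1b^2=abc_4$, so
$$\dot E+c_1w(L)^2=abc_4\,q(L)^2-2a\int_0^L(w+bq)g\,dx-2ab\,q(L)g(L).$$
Hence $\dot E+c_1\|w\|_*^2\le cE+C\sqrt E\,\|g\|_*$. We have $\|g\|_*\le\|w\|_*+\|f\|_*$ for $t<D$, and $\|g\|_*\le C\sqrt E$ for $t>D$. Young's inequality gives
$$\dot E+\frac{c_1}{2}\|w\|_*^2\le CE+\mathbf 1_{\{t<D\}}\|f\|_*^2 . \tag{19}$$
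By Gronwall's inequality,
$$E(t)+\frac{c_1}{2}\int_0^t\|w\|_*^2\,d\theta\le Ce^{Ct}V(0).$$
For $t>D$, (16) gives $\|f\|_*^2\le C(E+\|w\|_*^2)$. The last estimate, used on $[0,T+D]$, therefore bounds (18) on $[0,T]$. ∎

### B. Reduction to a single mode

**Lemma 3.** *Let $T_*=D+L/c_4+L/c_1$. Every solution of (4), (5), (16) satisfies, for $t\ge T_*$,*
$$q(x,t)=\kappa e^{-kt},\qquad w(x,t)=\kappa e^{-kt}\big(a-(a+b)e^{kx/c_1}\big), \tag{20}$$
*where $\kappa=e^{kD}q(L,D)$.*

*Proof.* For $t>D$ we have $g=kq$. By (5), $e^{kt}q$ is then constant at the outlet and along the characteristics that leave it. So $q=\kappa e^{-kt}$ for $t\ge D+L/c_4$.

From that time on, (4) gives $(\partial_t+c_1\partial_x)(w-aq)=0$, with inlet value $-(a+b)q$. After a further time $L/c_1$, this yields $w-aq=-(a+b)\kappa e^{-k(t-x/c_1)}$. ∎

*Proof of Theorem 1.* By Lemma 1, closed-loop solutions satisfy (16). By Lemma 3, each of $w$, $q$ and $f=kq-w$ is $e^{-kt}$ times a function of $x$ for $t\ge T_*$. Hence $e^{2kt}V(t)$ is constant on $[T_*,\infty)$. Lemma 2 now gives (17) with $M=C_{T_*}e^{2kT_*}$.

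For optimality, take (20) for all $t\ge0$, with $\kappa=1$ and $f=kq-w$. This solves (4), (5), (16), and $V(t)=e^{-2kt}V(0)>0$. Uniqueness follows from (17) and linearity. Existence is proved in Appendix A. ∎

## V. Conclusion

Under Assumption 1, the corrected compensator of [2] reproduces the feedback of [1] from time $D$ onward. After one further passage of each wave along the road, the linearized traffic has a uniform speed error proportional to $e^{-kt}$. This gives exponential stability at the optimal rate. Unlike the backstepping analysis, the argument does not supply a Lyapunov functional, which may still be useful for robustness questions.

## Appendix A. Existence of Solutions

We use two standard facts [8, Sections II.3 and VI.7].

- A densely defined dissipative operator $A_0$ with $\lambda-A_0$ onto for some $\lambda>0$ generates a $C_0$-semigroup (Lumer–Phillips).
- If $A$ is a generator, $X(0)$ is in its domain and $F$ is $W^{1,1}$ in time, then $\dot X=AX+F$ has a classical solution.

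By Lemma 1, it suffices to solve (4), (5) with $f=\vartheta_0$ on $[0,D]$ and with $g=kq$ afterward.

On $[0,D]$, subtract from $q$ the function
$$-\int_0^{\max\{0,\ t-(L-x)/c_4\}}f(L,\theta)\,d\theta .$$
It belongs to $C([0,D];H_1)$, solves $q_t=c_4q_x$, and vanishes at $t=0$ and at $x=0$. We may thus assume $f(L,\cdot)=0$. The system is then $\dot X=AX-(af,f,0)$ on $L_2\times\mathcal U$, where
$$X=(w,q,q(L)),\qquad AX=(-c_1w'-aw,\ c_4q'-w,\ -w(L)).$$
The domain of $A$, given by $w,q\in H_1$ and $w(0)=-bq(0)$, is dense.

The computation leading to (19), with $g=w$, shows that $A-C$ is dissipative in the norm $\sqrt E$. For $\lambda>C$, the equation $(\lambda-A)X=Y$ consists of two linear first-order ODEs with two boundary conditions. It has at most one solution by dissipativity, and hence exactly one. The two facts above give $w,q\in C([0,D];H_1)$.

For $t\ge D$, set
$$q(x,t)=e^{-k(t-D)}q\big(\min\{x+c_4(t-D),L\},D\big)$$
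and integrate (4), with $g=kq$, along characteristics. The source and the data are $H_1$, and the data agree at the corner $(0,D)$. So $w$ and $q$ remain continuous in time with values in $H_1$. ∎

## Appendix B. The Misprinted Kernel

We show that (10), with $kc_2e^{-c_2L}$ in place of $kc_2e^{-c_2(L-y)}$ as the input kernel on the second piece of (8), can have a nonzero equilibrium.

Take $c_1=\dots=c_7=1$, $L=10$ and $D\in[1,3]$, so that (2) and Assumption 1 hold. For a time-independent input $f$, the replacement subtracts $kJf$ from the right-hand side of (10), where
$$(Jf)(x)=\int_{\min\{\tau_1,D\}}^D\int_{L-\tau+\tau_1}^L\big(e^{y-L}-e^{-L}\big)f(y)\,dy\,d\tau .$$
Consider the equation
$$g=k\big(q-J(g+q)\big),\qquad q(x)=1-\int_x^Lg\,dy. \tag{21}$$
For small $k$, its right-hand side is a contraction in $g\in C[0,L]$, uniformly in $D$. The solution is $O(k)$ and depends continuously on $D$. Moreover,
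$$\frac{g(L)}{k}=1-(J1)(L)+O(k)=2-D-e^{-D}+\tfrac12D^2e^{-10}+O(k).$$
For small $k$, this is positive at $D=1$ and negative at $D=3$. Choose $D$ with $g(L)=0$.

Then $q$, $w=-q$ and $f=g+q$ form a stationary solution of (4), (5), with $q(L)=1$. By Lemma 1, the modified law reads $f=kq-w-kJf$, which is (21). This closed-loop solution does not decay. ∎
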